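# Second Thoughts Among Many Options: The Exact Slack of Multiple-Choice Self-correction in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-correction, a crowdsourcing worker answers a question, sees a noisy reference answer, and then retains her answer or copies the reference. For binary questions, Shah and Zhou (2016a) found the smallest *slack* in the truthfulness of the first answer that is compatible with a no-free-lunch axiom, and the unique mechanism attaining it. We solve the problem for any number $K$ of options, for payments based on gold standard questions and beliefs that are independent across questions.

We first extend their belief model, assuming that a mismatch does not reorder the non-reference options and that the worker rules out at most one value of the reference. Both assumptions are vacuous for $K=2$. We determine the minimum slack and prove that exactly one mechanism attains it. The minimum stops growing at $K=4$. For $K\ge3$ the slack cannot be made arbitrarily small, even without the axiom.

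We then treat Bayesian workers. With copying threshold $T\in[\frac12,1)$, the minimum slack under the axiom is $\frac{(K-1)(1-T)}{2(K-1+T)}$. A single mechanism attains it for all $K$, and is optimal separately at every prior.

## 1. Introduction

Many errors in crowdsourced labels are slips that the worker would fix if prompted. Shah and Zhou (2016a) proposed prompting her with a reference answer. This creates an incentive problem, since the first answer decides whether she gets a second look and what that look is worth. For binary questions they proved three things:

- Exact truthfulness in both stages is impossible.
- Any positive slack in the first stage can be achieved.
- Under a no-free-lunch axiom there is a minimum slack, attained by exactly one mechanism.

Labeling tasks often have more than two options, and two new difficulties then arise. The worker's favorite option may have low probability. The reference may also differ from both of the answers she is deciding between. We determine the cost of these difficulties in two belief models, for every number of questions and of gold standard questions.

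The first model extends that of Shah and Zhou by two conditions that are vacuous for binary questions. Here we find the minimum no-free-lunch slack (Theorem 2) and the unique mechanism attaining it (Theorem 3). Their Theorems 3–5 are the case $K=2$. Their result that every positive slack is achievable fails as soon as $K\ge3$ (Theorem 1).

In the second model the worker updates by Bayes' rule. Here the best mechanism multiplies the scores $1$, $T$ and $1-T$, for a correct match, retention and copy respectively, whatever the value of $K$ (Theorems 4–6). The gain can be large. For Bayesian workers with $K=2$ and $T=0.9$, the mechanism of Shah and Zhou needs a slack of at least $0.229$, whereas ours needs less than $0.027$.

**Related literature.** The setting, the axiom and the multiplicative form of the payment are from Shah and Zhou (2016a). Our Lemmas 4 and 5 adapt their Lemmas 2 and 3, and Lemma 6 adapts the induction in their uniqueness proof. Parts (a) and (c) of Lemma 7 correspond to inequalities in their Lemma 1.

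No-free-lunch characterizations originate in the skip-based setting of Shah and Zhou (2016b). They have been developed for approval voting (Shah et al., 2015) and for hints (Han et al., 2018), and given a geometric treatment by Frongillo and Kash (2012). None of these settings lets the worker revise an answer. Chambers and Lambert (2021) elicit evolving beliefs through much richer reports, and Kobayashi et al. (2018) study self-correction experimentally. We know of no earlier determination of the slack for $K\ge3$.

**Organization.** Section 2 describes the setting. Sections 3 and 4 give the results for the two models, and Section 5 concludes. Appendix A examines the assumptions, and Appendix B contains the proofs.

## 2. Problem setting

### 2.1. The task

There are $N$ questions, each with $K\ge2$ options. A uniformly random set of $G$ of them, with $1\le G\le N$, forms the gold standard. The worker does not know this set. For a given question, let $\theta$ be the correct option and $r$ the reference answer.

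In the first stage the worker gives an answer $a$ to every question. In the second stage she sees the references. If $r=a$, the question is a *match* and her answer stands. Otherwise it is a *mismatch*, and she either retains $a$ or copies $r$.

### 2.2. Evaluations and payments

Each question receives one of the following evaluations.

| | final answer correct | final answer wrong |
|---|---|---|
| match | $+\mathfrak M$ | $-\mathfrak M$ |
| retain | $+\mathfrak R$ | $-\mathfrak R$ if $\theta=r$, otherwise $\circ\mathfrak R$ |
| copy | $+\mathfrak C$ | $-\mathfrak C$ if $\theta=a$, otherwise $\circ\mathfrak C$ |

Let $E$ be the set of evaluations. The two marked $\circ$ are absent when $K=2$. A *mechanism* is a function $f:E^G\to[0,\mu]$ with maximum $\mu>0$, applied to the gold standard evaluations in task order. The worker maximizes her expected payment.

### 2.3. The worker's beliefs

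Beliefs are independent across questions. Those about a single question form its *type*. A type includes a prior $p$ on $\theta$, and we write $\delta_c$ for the point mass on $c$.

**Doubting workers.** The worker expects the reference to be $r$ with probability $q_r$. A match leaves her belief at $p$. A mismatch with reference $r$ changes it to a distribution $\pi^r$. We assume:

- **(D1)** $\pi^r_c\le p_c$ for all $c\ne r$.
- **(D2)** If $c,c'\ne r$ and $p_c>p_{c'}$, then $\pi^r_c\ge\pi^r_{c'}$.
- **(D3)** At most one entry of $q$ is zero.

For $K=2$, conditions (D2) and (D3) are vacuous, and this is the model of Shah and Zhou.

**Bayesian workers.** The worker has an arbitrary joint distribution $P$ of $(\theta,r)$, with $\theta$-marginal $p$. After a mismatch she looks at the question again and observes a private signal $z$. The signal takes finitely many values, and its law may depend arbitrarily on $(\theta,r,a)$. She updates by Bayes' rule.

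Neither model contains the other.

### 2.4. Incentive compatibility

Fix a threshold $T\in[\frac12,1)$ and a slack $\xi\in[0,\frac12)$. An option $a$ is *admissible* if $p_a\ge\max_c p_c-2\xi$. For $K=2$ this reads $p_a\ge\frac12-\xi$.

On a mismatch with current belief $\pi$, the *threshold rule* is
$$\text{retain if } T\pi_a>(1-T)\pi_r,\qquad \text{copy if } T\pi_a<(1-T)\pi_r .$$
Either decision is allowed at equality. Thus the worker copies when the reference holds more than a share $T$ of her belief in the two competing answers.

A second-stage *state* lists $(a,r,\pi)$ for every question. A question is *hopeless* if $\pi_a=\pi_r=0$.

**Definition.** A mechanism is *incentive compatible with slack $\xi$* if both of the following hold.

- **(S1)** For every profile of types, every optimal vector of first answers consists of admissible options.
- **(S2)** In every state without a hopeless question, every optimal vector of decisions obeys the threshold rule.

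## 3. Doubting workers

### 3.1. A third option makes slack unavoidable

**Theorem 1.** *Let $\xi_0(K)=\min\{\frac16,\frac{K-2}{2K+4}\}$. For doubting workers and any $N$, $G$ and $T$, an incentive-compatible mechanism exists if $\xi>\xi_0(K)$, and none exists if $\xi<\xi_0(K)$.*

The threshold is $0$ for two options, $\frac1{10}$ for three, and $\frac16$ for four or more.

### 3.2. No free lunch and the minimum slack

**Axiom (No free lunch).** *The payment is zero if every final answer in the gold standard is wrong or copied, and at least one is wrong.*

Define
$$\xi_{\min}(K,T)=\frac12\max\left\{\min\Big\{\frac1{1+2T},\frac{K-2T}{K+2T}\Big\},\ 2-T-\sqrt{(1-T)(5-T)}\right\}.$$

**Theorem 2.** *For doubting workers and any $N$, $G$, $K$ and $T$, an incentive-compatible mechanism satisfying no free lunch exists if and only if $\xi\ge\xi_{\min}(K,T)$.*

The inner minimum equals $\frac1{1+2T}$ whenever $K\ge2+2T$. Options beyond the fourth therefore cost nothing.

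### 3.3. The mechanism and its uniqueness

> **Algorithm 1** (with parameter $m>0$).
>
> 1. Set $v_m(+\mathfrak M)=m$, $v_m(+\mathfrak R)=T$ and $v_m(+\mathfrak C)=1-T$. Set $v_m=0$ on all wrong evaluations.
> 2. For gold standard evaluations $x_1,\dots,x_G$, pay
> $$\frac{\mu}{\max\{m,T\}^G}\prod_{i=1}^G v_m(x_i).$$

**Theorem 3.** *For doubting workers and $\xi=\xi_{\min}(K,T)$, exactly one mechanism is incentive compatible and satisfies no free lunch. It is Algorithm 1 with $m=T(1-T)/(\frac12-\xi)$.*

## 4. Bayesian workers

### 4.1. The minimum slack

**Theorem 4.** *For Bayesian workers and any $N$, $G$, $K$ and $T$, an incentive-compatible mechanism satisfying no free lunch exists if and only if*
$$\xi\ \ge\ \xi_{\rm B}(K,T):=\frac{(K-1)(1-T)}{2(K-1+T)}.$$
*Algorithm 1 with $m=1$ attains this bound.*

The table compares the two minimum slacks, rounded to three places.

| $T$ | $\xi_{\min}$, $K=2$ | $\xi_{\min}$, $K=3$ | $\xi_{\min}$, $K\ge4$ | $\xi_{\rm B}$, $K=2$ | $\xi_{\rm B}$, $K=3$ | $\xi_{\rm B}$, $K\to\infty$ |
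|---|---|---|---|---|---|---|
| 0.50 | .167 | .250 | .250 | .167 | .200 | .250 |
| 0.75 | .110 | .167 | .200 | .071 | .091 | .125 |
| 0.90 | .230 | .230 | .230 | .026 | .034 | .050 |

As $T\to1$, the slack $\xi_{\min}$ tends to $\frac12$, while $\xi_{\rm B}$ tends to $0$ uniformly in $K$.

The binary mechanism of Shah and Zhou does not share this gain. Let $K=2$, $T>1/\sqrt2$ and $\alpha=\frac12-\xi_{\min}$. Their mechanism then has $m=T\alpha/(1-\alpha)$. Consider a Bayesian worker with prior $(x,1-x)$, where $\alpha<x<\frac12$, who is sure that the reference is option 2 and whose signal is uninformative. She prefers the less likely option 1, because $Tx>m(1-x)$. Their mechanism thus needs a slack of at least $\xi_{\min}$ for Bayesian workers too.

### 4.2. Optimality at every prior

Slack is a worst case over priors, and a stronger statement holds. For a prior $p$ with a most likely option $b$, let
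$$\mathcal A(p)=\Big\{a:\ T(p_b-p_a)\le(1-T)\sum_{r\ne b}\min\{p_r,p_a\}\Big\}.$$

**Theorem 5.** *Consider Bayesian workers.*

*(a) Under Algorithm 1 with $m=1$, every optimal first answer to a question with prior $p$ lies in $\mathcal A(p)$.*

*(b) Let $f$ satisfy no free lunch and be incentive compatible with some slack below $\frac12$. For every $p$ and every $a\in\mathcal A(p)$, there is a profile of types in which question 1 has prior $p$ and $a$ is an optimal first answer to it.*

So no such mechanism excludes, at any prior, a first answer that ours permits.

### 4.3. Uniqueness

Call a Bayesian type *decisive* if every mismatch leaves the worker certain that at least one of the two competing answers is wrong. An example is a worker whose second look reveals the truth. Call a mechanism *exact on decisive questions* if every optimal vector of first answers gives a most likely option to each question of decisive type.

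**Theorem 6.** *For Bayesian workers, Algorithm 1 with $m=1$ is the only mechanism that satisfies no free lunch, is incentive compatible with some slack below $\frac12$, and is exact on decisive questions.*

## 5. Discussion

In both models the number of options has a bounded effect on the slack, and the best payment is a product of three scores. The models differ in how much a correct match should earn.

Three questions remain. Theorem 1 does not decide the boundary case $\xi=\xi_0(K)$ for $K\ge3$. We have not treated interfaces that allow a switch to a third option in the second stage. We have also not treated beliefs that are correlated across questions.

## A. Discussion on modeling assumptions

- **Hopeless questions.** A worker who is sure of a zero payment has no strict preferences, which is why (S2) exempts these states. For $K=2$ they arise only if she gave an answer that she believed impossible.

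- **Condition (D3) cannot be dropped.** Let $K\ge3$, $p=\delta_1$ and $q=\pi^3=\delta_3$. First answers 1 and 2 both lead surely to $+\mathfrak C$. No mechanism separates them, so no slack below $\frac12$ is achievable.

- **Condition (D2) can be dropped at a known price.** The price is given by the following proposition.

**Proposition 1.** *Let $K\ge3$ and assume only (D1) and (D3). An incentive-compatible mechanism satisfying no free lunch exists if and only if $\xi\ge\max\{\xi_{\min}(K,T),\frac{T}{4-2T}\}$.*

## B. Proofs

Sections B.1 and B.2 apply to both models. Sections B.3–B.7 treat doubting workers, and Sections B.8–B.10 treat Bayesian workers.

### B.1. Notation and basic facts

For a function $F$ on $E^G$ and $y\in E^N$, let $\bar F(y)$ be the average of $F$ over the $\binom NG$ subsequences of $y$ of length $G$. The expected payment given all $N$ evaluations is $\bar f(y)$. We write $\bar F(e,y_{-j})$ when entry $j$ is set to $e$.

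Under (S2), any decisions obeying the threshold rule are optimal in *every* state. To see this, mix each belief with a small mass on the chosen final answer. This makes the decisions uniquely optimal, and we then let the mass tend to zero. We may therefore assume that the worker follows the rule and retains at ties.

A type and a first answer $c$ now determine a law $\nu(c)$ on $E$. For $h:E\to\mathbb R$, put
$$u_h(c)=\mathbb E_{\nu(c)}h,\qquad M_h(x)=x\,h(+\mathfrak M)+(1-x)\,h(-\mathfrak M).$$
We write $v$ for $v_m$ on evaluations other than $+\mathfrak M$, where the value of $m$ is irrelevant.

**Lemma 1.** *Algorithm 1 satisfies no free lunch and (S2). In either model, a vector of first answers is optimal if and only if each entry maximizes $u_{v_m}$ for its question.*

*Proof.* The axiom is immediate. By independence, the expected payment in either stage is a positive multiple of the elementary symmetric polynomial $e_G$ in the $N$ expected scores. If $0\le u\le u^*$ entrywise, $u\neq u^*$, and all $u_i^*>0$, then $e_G(u)<e_G(u^*)$. So it suffices to check that each question's best expected score is positive, and that the threshold rule maximizes it in the second stage.

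In the second stage, retaining scores $T\pi_a$, copying scores $(1-T)\pi_r$, and a match scores $m\pi_a$. The best score is positive unless the question is hopeless.

In the first stage, answer a most likely option $b$. A Bayesian worker who always retains scores at least $\min\{m,T\}p_b>0$. A doubting worker scores $mp_b>0$ on a match. On a mismatch, (D1) gives $\pi^r_b+\pi^r_r\ge p_b+p_r>0$. ∎

Fix a question $j$. Give every other question a type whose only admissible option is 1. The corresponding *slice* of $f$ is
$$h(e)=\mathbb E\,\bar f(e,y_{-j}),\qquad y_i\sim\nu_i(1)\text{ independently for } i\ne j .$$

**Lemma 2.** *Let $f$ be incentive compatible, let $h$ be a slice, and give question $j$ any type.*

*(a) The maximizers of $u_h$ are exactly the $j$-th entries of the optimal vectors of first answers. In particular, they are all admissible.*

*(b) For doubting workers, if (D3) is waived for any of the $N$ types, then at least one maximizer of $u_h$ is admissible.*

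*Proof.* By (S1), every optimal vector answers 1 to all questions $i\ne j$. Among such vectors, the expected payment is $u_h(a_j)$. This gives (a).

For (b), mix every $q$ with the uniform distribution at weight $\epsilon$ and apply (a). Admissibility does not depend on $\epsilon$, and $u_h$ is continuous in $\epsilon$. Let $\epsilon\to0$ along a sequence on which the same option is a maximizer. ∎

Call a type *anchored* if option 1 is its only admissible option and the reference is either surely 1 (*matched*) or surely 2 (*mismatched*). We waive (D3) for anchored types. A slice is *anchored* if all the types defining it are anchored.

**Lemma 3.** *In either model, the laws $\nu(1)$ of matched anchored types span all functions on $\{\pm\mathfrak M\}$. Those of mismatched anchored types span all functions on the mismatch evaluations.*

*Proof.* Let $\epsilon>0$ be small. For matched types use the priors $\delta_1$ and $(1-\epsilon)\delta_1+\epsilon\delta_2$.

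For first answer 1 and reference 2, consider the beliefs
$$\delta_1,\qquad(1-\epsilon)\delta_1+\epsilon\delta_2,\qquad(1-\epsilon)\delta_1+\epsilon\delta_3,$$
$$\delta_2,\qquad(1-\epsilon)\delta_2+\epsilon\delta_1,\qquad(1-2\epsilon)\delta_2+\epsilon\delta_1+\epsilon\delta_3,$$
omitting those that involve $\delta_3$ if $K=2$. The worker retains at the first three and copies at the last three. Each resulting law $\rho(\pi)$ charges exactly one evaluation not charged by its predecessors, so these laws span.

A doubting type realizes $\rho(\pi)$ by taking $\pi^2=\pi$, and obtaining $p$ from $\pi$ by moving the mass of option 2 to option 1. Conditions (D1) and (D2) hold. A Bayesian type realizes $(1-\epsilon)\rho(\delta_1)+\epsilon\rho(\pi)$ through a signal that leads to belief $\delta_1$ with probability $1-\epsilon$ and to belief $\pi$ otherwise. These laws also span. In all cases $p_1\ge1-\epsilon$, so the type is anchored. ∎

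### B.2. The structure of no-free-lunch mechanisms

**Lemma 4.** *If $f$ satisfies (S2), then for all $j$ and $y_{-j}$,*
$$(1-T)\bar f(+\mathfrak R,y_{-j})+T\bar f(-\mathfrak R,y_{-j})=T\bar f(+\mathfrak C,y_{-j})+(1-T)\bar f(-\mathfrak C,y_{-j}).\tag{1}$$

*Proof.* Let question $j$ be a mismatch, with belief $1-T$ in the first answer and $T$ in the reference. Both decisions obey the threshold rule, so both are optimal. Hence (1) holds in expectation over $y_{-j}$, whatever the states of the other questions. By the proof of Lemma 3, the laws available for one question span $\mathbb R^E$. Their products therefore span all functions on $E^{N-1}$, and (1) holds pointwise. ∎

We need a device for passing from $\bar f$ back to $f$. For $x\in E^G$, let $x^+\in E^N$ be $x$ followed by $N-G$ copies of $+\mathfrak R$. Let $\ell(x)$ be the position of the last entry of $x$ other than $+\mathfrak R$, or $0$ if there is none. Then:

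> **(P)** Every length-$G$ subsequence of $x^+$ either equals $x$ or has a smaller value of $\ell$. At least one equals $x$, and none has more matches than $x$.

Indeed, a subsequence that keeps the first $\ell(x)$ positions equals $x$, and any other has a smaller $\ell$.

**Lemma 5.** *If $f$ satisfies (S2) and no free lunch, then there is $\lambda>0$ such that $f(x)=\lambda\prod_i v(x_i)$ for every $x$ with no entry $+\mathfrak M$.*

*Proof.* Let $Y$ be the set of $y\in E^N$ with no entry $+\mathfrak M$ and at least $N-G+1$ wrong entries. We show that $\bar f=0$ on $Y$, by induction on the number of entries $+\mathfrak R$. If there are none, the axiom applies to every subsequence. If $y_j=+\mathfrak R$, the right side of (1) vanishes by induction, and nonnegativity gives $\bar f(y)=0$.

Now let $x$ have a wrong entry and no entry $+\mathfrak M$. Appending $N-G$ copies of $-\mathfrak M$ gives a member of $Y$. Hence $f(x)=0$.

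Define $\lambda$ by $f(+\mathfrak R,\dots,+\mathfrak R)=\lambda T^G$. A worker who mismatches everywhere and is sure of her first answers strictly prefers to retain them all, so $\lambda>0$.

Put $\Delta=f-\lambda\prod_i v(x_i)$. Then $\bar\Delta$ also satisfies (1). It remains to show that $\Delta(x)=0$ for $x\in\{+\mathfrak R,+\mathfrak C\}^G$. We induct on $\ell(x)$, the case $\ell(x)=0$ being the definition of $\lambda$.

Apply (1) to $\bar\Delta$ at $y=x^+$ and $j=\ell(x)$, where $y_j=+\mathfrak C$. In the three terms other than $\bar\Delta(x^+)$, each subsequence either has a wrong entry or lies in $\{+\mathfrak R,+\mathfrak C\}^G$ with a smaller $\ell$. These terms vanish, so $\bar\Delta(x^+)=0$. By (P), $\Delta(x)=0$. ∎

**The basic slice.** Take $j=1$, and give every other question prior $\delta_1$, reference surely 2, and unchanged belief. These questions surely evaluate to $+\mathfrak R$. By Lemma 5, the resulting slice is
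$$h(e)=\tfrac GN f(e,+\mathfrak R,\dots,+\mathfrak R)+\text{const}=B+\sigma v_m(e)\tag{2}$$
for some constants $B$, $\sigma>0$ and $m\ge0$. All our lower bounds under the axiom use this slice. The next lemma is the tool for uniqueness.

**Lemma 6.** *Let $f$ be incentive compatible and satisfy no free lunch. Let $m>0$ and $w\in(0,1)$. Suppose that every anchored slice $h$ satisfying*
$$h=B+\sigma v\ \text{ on mismatch evaluations},\qquad h(-\mathfrak M)\ge B,\qquad\sigma\ge0\tag{3}$$
*also satisfies $M_h(w)=B+\sigma mw$. Then $f$ is Algorithm 1 with parameter $m$.*

*Proof.* Let $\Delta=f-\lambda\prod_i v_m(x_i)$, with $\lambda$ from Lemma 5. We prove by induction on $k$ that $\Delta$ vanishes on vectors with at most $k$ matches. Lemma 5 gives the case $k=0$.

Assume the claim for $k-1$, where $1\le k\le G$. Take any $j$, and anchored types on the other questions of which exactly $k-1$ are matched. The slice of $\lambda\prod_i v_m(x_i)$ has the form $B+\sigma v_m$ with $\sigma\ge0$. So the slice of $f$ is
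$$h(e)=B+\sigma v_m(e)+\mathbb E\,\bar\Delta(e,y_{-j}).$$

If $e$ is a mismatch evaluation, the last term is zero by induction. If $e=-\mathfrak M$, the subsequences omitting $j$ have $\Delta=0$, and those containing $j$ have $\Delta=f\ge0$. Hence (3) holds, and the hypothesis gives
$$\mathbb E\big[w\bar\Delta(+\mathfrak M,y_{-j})+(1-w)\bar\Delta(-\mathfrak M,y_{-j})\big]=0 .$$
By Lemma 3, the bracket vanishes for each $y_{-j}$ with exactly $k-1$ matches.

Consequently, in a vector $y$ with exactly $k$ matches, changing a $+\mathfrak M$ to $-\mathfrak M$ multiplies $\bar\Delta$ by the nonzero constant $-w/(1-w)$. After all such changes, $\bar\Delta$ is zero by Lemma 5. Thus $\bar\Delta(y)=0$ whenever $y$ has at most $k$ matches. Property (P) and an induction on $\ell(x)$ give the same for $\Delta$.

Hence $\Delta\equiv0$, and the condition $\max f=\mu$ determines $\lambda$. ∎

### B.3. One question with a doubting worker

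Put
$$\alpha=\tfrac12-\xi,\qquad\beta=\max\Big\{2\xi,\frac{1+2\xi}{K}\Big\}<1 .$$
Solving for $\xi$ shows that $\xi>\xi_0$ is equivalent to $\alpha<\beta$, and $\xi<\xi_0$ is equivalent to $\beta<\alpha$. It also shows that $\xi\ge\xi_{\min}$ is equivalent to
$$\alpha\le T\beta\qquad\text{and}\qquad\alpha^2\le(1-T)(1-\alpha).\tag{4}$$
At $\xi=\xi_{\min}$, at least one inequality in (4) is an equality.

Let $b$ be a most likely option and let $a$ be inadmissible, so that $p_b-p_a>2\xi$. Then
$$p_a<\alpha(p_a+p_b)\qquad\text{and}\qquad p_b>\beta .\tag{5}$$
The first holds because $p_b-p_a>2\xi(p_a+p_b)$. The second holds because $p_b>2\xi$ and $Kp_b\ge1+p_b-p_a>1+2\xi$.

**Lemma 7.** *Let $h:E\to\mathbb R$ be such that $u_h$ has an admissible maximizer for every type satisfying (D1) and (D2). Then:*

*(a) $M_h(x)\le(1-t)h(+\mathfrak C)+t\,h(-\mathfrak C)$ for all $x\in[0,\alpha]$ and $t\in[0,1-T]$.*

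*(b) $M_h(x)\ge h(+\mathfrak C)$ for all $x\in[\beta,1]$.*

*(c) If $h=\sigma v$ on mismatch evaluations, with $\sigma\ge0$, then $M_h(1-\alpha)\ge\sigma T\alpha$.*

*Proof.* Any unspecified $\pi^r$ equals $p$. For (a) and (c), take $p=(x,1-x,0,\dots,0)$ with $x<\alpha$. Only option 2 is admissible, so $u_h(2)\ge u_h(1)$.

For (a), let $q=\delta_1$ and $\pi^1=(1-t,t,0,\dots,0)$ with $t<1-T$. Answer 1 earns $M_h(x)$. Answer 2 is followed by copying and earns the right side of (a). The endpoints follow by continuity.

For (c), let $q=\delta_2$. Answer 2 earns $M_h(1-x)$, and answer 1 earns at least $\sigma Tx$. Let $x\uparrow\alpha$.

For (b), suppose that $M_h(x)<h(+\mathfrak C)$ for some $x\in(\beta,1]$. Part (a) gives $M_h(0)\le h(+\mathfrak C)$. Since $M_h$ is affine, $M_h<h(+\mathfrak C)$ on $(0,x]$.

Set $p_1=x$ and $p_2=\max\{0,1-(K-1)x\}$, and split the remaining mass equally among the other options. All entries are at most $x$. Since $x>\beta$, we have $p_2<x-2\xi$. So option 2 is inadmissible, and every admissible $c$ has $p_c\in(0,x]$.

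Let $q$ be uniform on the options other than 2, and let $\pi^r=\delta_r$ for all $r$. Then
$$u_h(c)=h(+\mathfrak C)+q_c\big(M_h(p_c)-h(+\mathfrak C)\big).$$
Option 2 earns $h(+\mathfrak C)$ and every admissible option earns less, a contradiction. The endpoint $x=\beta$ follows by continuity. ∎

By Lemma 2(b), Lemma 7 applies to every slice of an incentive-compatible mechanism, and to every such slice shifted by a constant.

### B.4. Proof of Theorem 1: The price of a third option

Suppose that $\beta<\alpha$ and that $f$ is incentive compatible. Take a slice in which the other questions have $p=\pi^r=\delta_1$ and uniform $q$. By Lemma 7(a) with $t=0$ and Lemma 7(b), we have $M_h=h(+\mathfrak C)$ on $[\beta,\alpha]$, and hence everywhere.

Now give question $j$ the type with $p=\delta_1$, uniform $q$ and $\pi^r=\delta_r$. Every first answer earns $h(+\mathfrak C)$. An inadmissible option is thus a maximizer, contradicting Lemma 2(a).

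Conversely, suppose that $\alpha<\beta$. Define $s(+\mathfrak M)=1$ and $s(-\mathfrak M)=0$, and set $s=\alpha+(\beta-\alpha)v$ on mismatch evaluations. Pay $\frac\mu G\sum_i s(x_i)$. The questions decouple, (S2) holds, and every mismatch is worth between $\alpha$ and $\beta$.

Compare a most likely option $b$ with an inadmissible option $a$, conditionally on the reference $r$.

- If $r=a$, then $a$ earns $p_a<\alpha$ by (5), and $b$ earns at least $\alpha$.
- If $r=b$, then $b$ earns $p_b>\beta$ by (5), and $a$ earns at most $\beta$.
- Otherwise, (D2) gives $\pi^r_b\ge\pi^r_a$, so $b$ earns at least as much as $a$.

By (D3), $q_a+q_b>0$. Hence $b$ is strictly better than $a$, which proves (S1). ∎

### B.5. Proof of Theorem 2: The exact minimum

*Necessity.* By (2), Lemma 7 applies to $h=v_m$ for some $m\ge0$, and here $M_h(x)=mx$. Part (a) at $(x,t)=(\alpha,1-T)$, part (b) at $x=\beta$, and part (c) give
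$$m\alpha\le T(1-T),\qquad m\beta\ge1-T,\qquad m(1-\alpha)\ge T\alpha .$$
Eliminating $m$ yields (4).

*Sufficiency.* Assume (4), and use Algorithm 1 with $m=T(1-T)/\alpha$. By Lemma 1 it suffices to consider one question. Compare a most likely option $b$ with an inadmissible option $a$, given the reference $r$. On a mismatch, answer $c$ earns $\max\{T\pi^r_c,(1-T)\pi^r_r\}$.

- If $r=a$, then by (D1) and (5), answer $b$ earns
$$\max\{T\pi^a_b,(1-T)\pi^a_a\}\ge T(1-T)(\pi^a_a+\pi^a_b)\ge T(1-T)(p_a+p_b)>mp_a .$$
The last quantity is what $a$ earns.
- If $r=b$, then $b$ earns $mp_b$, and $a$ earns at most $\max\{Tp_a,1-T\}$. By (4) and (5),
$$1-T\le m\beta<mp_b\qquad\text{and}\qquad Tp_a<\frac{T\alpha}{1-\alpha}\,p_b\le mp_b .$$
- Otherwise, $b$ earns at least as much as $a$, by (D2).

By (D3), $b$ is strictly better than $a$. ∎

### B.6. Proof of Theorem 3: No other mechanism

Section B.5 shows that the stated mechanism works. Let $f$ be any mechanism that works at $\xi=\xi_{\min}$. We verify the hypothesis of Lemma 6 with $m=T(1-T)/\alpha$ and $w=\alpha$.

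Let $h$ be an anchored slice satisfying (3), and consider the affine function $\varphi(x)=M_h(x)-B-\sigma mx$. By (3), $\varphi(0)\ge0$. Lemma 7(a), applied to $h-B$ at $(x,t)=(\alpha,1-T)$, gives $\varphi(\alpha)\le0$.

One inequality in (4) is tight.

- If $\alpha=T\beta$, then $m\beta=1-T$, and Lemma 7(b) gives $\varphi(\beta)\ge0$. Here $\beta>\alpha$.
- If $\alpha^2=(1-T)(1-\alpha)$, then $m(1-\alpha)=T\alpha$, and Lemma 7(c) gives $\varphi(1-\alpha)\ge0$. Here $1-\alpha>\alpha$, because $\xi_{\min}>0$.

In both cases $\varphi$ is nonnegative at a point on each side of $\alpha$. Hence $\varphi(\alpha)=0$, as required. ∎

### B.7. Proof of Proposition 1: Reordered beliefs

The condition $\xi\ge T/(4-2T)$ is equivalent to
$$T\alpha\le2\xi(1-T).\tag{6}$$

*Necessity.* Theorem 2 gives $\xi\ge\xi_{\min}$. The proof of Lemma 2 does not use (D2), so we may apply it to the slice (2) with the type
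$$p=(1-x,x,0,\dots),\qquad q=\delta_3,\qquad\pi^3=(x-\eta,\ x,\ 1-2x+\eta,\ 0,\dots),$$
where $0<\eta<x<\alpha$. Only option 1 is admissible, and answer 2 scores at least $Tx$. Therefore
$$Tx\le\max\{T(x-\eta),\ (1-T)(1-2x+\eta)\}.$$
The first entry is less than $Tx$, so the second is at least $Tx$. Letting $\eta\to0$ and $x\uparrow\alpha$ gives (6).

*Sufficiency.* Use the mechanism of Section B.5. Condition (D2) was needed there only to exclude $\pi^r_a>\pi^r_b$ when $r\notin\{a,b\}$. In that event, (D1) gives
$$\pi^r_r\ge p_b-\pi^r_b>p_b-p_a>2\xi .$$
By (5) and (6), $T\pi^r_a<T\alpha<(1-T)\pi^r_r$. So answer $a$ is followed by copying, and $b$ earns at least as much. ∎

### B.8. Proof of Theorem 5: The best at every prior

Write $d_c=P(\theta=c,r=c)$ and $D=\sum_c d_c$.

**Part (a).** Fix a first answer $c$, and let $P_c$ be the joint law of $(\theta,r,z)$. Its $(\theta,r)$-marginal is $P$. With $u=u_{v_1}$,
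$$u(c)=d_c+\sum_{r\ne c}\sum_z\max\{TP_c(c,r,z),\ (1-T)P_c(r,r,z)\}.$$
Writing each maximum as the sum of its two entries minus their minimum, we obtain
$$u(c)=Tp_c+(1-T)D-L_c,\tag{7}$$
where
$$L_c=\sum_{r\ne c}\sum_z\min\{TP_c(c,r,z),\ (1-T)P_c(r,r,z)\}.$$
Bounding each minimum by one entry or the other gives
$$0\le L_c\le T(p_c-d_c)\qquad\text{and}\qquad L_c\le(1-T)(D-d_c).$$

Let $a$ be optimal. By Lemma 1 and (7), $Tp_a\ge Tp_c-L_c$ for every $c$. The first bound on $L_c$ yields $d_c\le p_a$ for every $c$. Also $d_c\le p_c$. The second bound, at $c=b$, yields
$$T(p_b-p_a)\le(1-T)\sum_{r\ne b}d_r\le(1-T)\sum_{r\ne b}\min\{p_r,p_a\}.$$
Hence $a\in\mathcal A(p)$.

**Part (b).** By (2) and Lemma 2(a), the optimal answers to question 1 in the basic slice are the maximizers of $u_{v_m}$, for some $m\ge0$. For the type with $\theta=r=1$ surely, answer 1 scores $m$ and the inadmissible answer 2 scores $1-T$. Hence $m>1-T$.

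Now consider any type with an uninformative signal such that
$$T\,P(c,r)\le(1-T)d_r\qquad\text{for all }c\ne r.\tag{8}$$
Copying is then always optimal, so
$$u_{v_m}(c)=(1-T)D+\big(m-(1-T)\big)d_c .\tag{9}$$
The optimal answers are therefore exactly those with the largest $d_c$.

Given $a\in\mathcal A(p)$, set $d_r=\min\{p_r,p_a\}$ and $S=\sum_{r\ne b}d_r$. Membership in $\mathcal A(p)$ forces $p_a>0$. For $r\ne c$, set
$$P(c,r)=\begin{cases}(p_c-p_a)\,d_r/S&\text{if }p_c>p_a,\\[2pt]0&\text{otherwise.}\end{cases}$$
In the first case $d_c=d_b=p_a$, so $\sum_{r\ne c}d_r=S\ge d_a>0$. Thus $P$, with diagonal $d$, has $\theta$-marginal $p$.

Condition (8) holds because $T(p_c-p_a)\le T(p_b-p_a)\le(1-T)S$. Finally $d_a=p_a=\max_c d_c$, so $a$ is optimal. ∎

### B.9. Proof of Theorem 4: The Bayesian minimum

*Sufficiency.* By Lemma 1 and Theorem 5(a), it suffices to bound $\gamma=p_b-p_a$ for $a\in\mathcal A(p)$. The sum $S=\sum_{r\ne b}\min\{p_r,p_a\}$ satisfies
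$$S\le(K-1)p_a\qquad\text{and}\qquad S\le1-p_b=1-p_a-\gamma .$$
Adding the first inequality to $K-1$ times the second gives $KS\le(K-1)(1-\gamma)$. Together with $T\gamma\le(1-T)S$, this gives
$$\gamma\le\frac{(K-1)(1-T)}{KT+(K-1)(1-T)}=2\xi_{\rm B}.$$

*Necessity.* Let $f$ satisfy the axiom and be incentive compatible with slack $\xi$. In the basic slice, give question 1 an uninformative signal, and let $P$ be proportional to the following weights:

- $T+\epsilon$ on $(\theta,r)=(2,2)$;
- $T$ on $(r,r)$, for each $r\ne2$;
- $1-T$ on $(1,r)$, for each $r\ne1$;
- $0$ elsewhere.

Condition (8) holds, so by (9) option 2 is the unique optimal answer. It must be admissible, and therefore
$$2\xi\ \ge\ p_1-p_2=\frac{(K-1)(1-T)-\epsilon}{K-1+T+\epsilon}.$$
Letting $\epsilon\to0$ gives $\xi\ge\xi_{\rm B}$. ∎

### B.10. Proof of Theorem 6: Exactness singles out the mechanism

For a decisive type, every $L_c$ in (7) is zero. So Algorithm 1 with $m=1$ is exact on decisive questions. It has the other two properties by Theorem 4.

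Conversely, let $f$ have the three properties, and let $h$ be an anchored slice satisfying (3). Give question $j$ the decisive type with prior $(x,1-x,0,\dots,0)$, reference surely 1, and signal $z=\theta$. Then
$$u_h(1)=M_h(x),\qquad u_h(2)=B+\sigma\big(T(1-x)+(1-T)x\big).$$
By exactness and Lemma 2(a), $u_h(1)\ge u_h(2)$ for $x>\frac12$, and the reverse inequality holds for $x<\frac12$. By continuity, $M_h(\frac12)=B+\sigma/2$. Lemma 6, with $m=1$ and $w=\frac12$, shows that $f$ is Algorithm 1 with $m=1$. ∎
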